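# MOORING: Model-Based Exploration without Normalizers or Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method compares a model with data without computing its normalizing constant, and Chakraborty et al. (2023) proposed it as a basis for exploration in reinforcement learning (RL). Their analysis concerns tabular problems, where normalizing is easy. We show that estimation, planning and exploration can all be done with unnormalized models on arbitrarily large state spaces. Transition probabilities are proportional to $w(s,a,s')\nu(s')$, where $w$ lies in an arbitrary known class $\mathcal W$ and the base measure $\nu$ is arbitrary and unknown. Our algorithm, MOORING (**M**odel-based expl**O**ration with**O**ut normalize**R**s or sampl**ING**), evaluates models only at states it has visited. If the true dynamics have pushforward coverability $C$, its regret over $K$ episodes with $A$ actions and horizon $H$ is $\tilde O(\mathrm{poly}(A,H)\,C\sqrt{(C+\log|\mathcal W|)K})$. Its only oracle is an offline contrastive fit, and for log-linear models it runs in polynomial time. Conversely, for every $w$, a polynomial dependence on its worst-case coverability is necessary.

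## 1 Introduction

Model-based RL asks a lot of its model. The agent uses likelihoods to fit it, samples to plan in it, and a measure of uncertainty to explore. Energy-based and contrastive world models provide none of these directly. They assign a score to a proposed transition, and turning scores into probabilities requires a sum over the whole state space.

Chakraborty et al. (2023) observed that a Stein discrepancy measures the distance from a model to the true dynamics without this sum. They used it in place of the information gain in information-directed sampling. Two obstacles remain outside the tabular setting: (1) the agent must still plan in the model, and (2) a Stein score needs the base measure, which amounts to a generative model of the observations. This leaves the following question.

*Can an agent explore efficiently, with $\sqrt K$ regret, using a transition model that it can neither normalize nor sample?*

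We prove that it can, and we identify the quantity that sets the cost. The main idea is to permute the observed next states among the observed state-action pairs. Both the normalizers and the base measure cancel from the likelihood of a permutation. A matrix scaling of the stored transitions then supplies the expectations and density ratios that exploration needs. To our knowledge, this is the first regret guarantee for general unnormalized transition models with an unknown base measure. Appendix A discusses earlier work.

**Contributions:**

▷ We estimate conditional expectations and density ratios from an unnormalized model at rate $1/n$. No mixing, curvature or smoothness condition is needed, and the normalizers need not lie in any known class (Propositions 3.1–3.3).

▷ We give an algorithm with $\tilde O(\sqrt K)$ regret and polylogarithmically many offline fits in $K$ (Theorem 4.5). It needs no planning oracle, value class or policy class. The coverability assumption concerns only the true environment.

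▷ We show that total sensitivity, the worst-case coverability over base measures, characterizes up to polynomial factors the cost of learning with a given unnormalized model (Theorem 4.7).

## 2 Problem Formulation

Consider an episodic MDP with $A$ actions, horizon $H$, a fixed initial state $s_1$ and transition kernels $P_1,\dots,P_{H-1}$. The state space $\mathcal S$ is finite, but no bound depends on its size. We write $x=(s,a)$. The rewards $r_h(x)$ are known and lie in an interval of length one. Shifting them does not affect regret, so we take $r_h\in[-2,-1]$. Policies may be randomized and history dependent, and $\mu^\pi_h(x)$ is the probability that $x_h=x$ under $\pi$.

**Value and Regret.** Let $J(\pi)=\mathbb E^\pi\sum_h r_h(x_h)$ and $J^*=\max_\pi J(\pi)$. The regret is
$$\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\big(J^*-J(\pi^k)\big).$$
Our upper bound holds for each MDP satisfying the assumptions below. It therefore bounds the Bayesian regret under every prior on such MDPs.

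**Unnormalized Models.** For a positive function $w$ and a nonzero measure $\nu$ on $\mathcal S$, let
$$P_{w,\nu}(y\mid x)=\frac{w(x,y)\nu(y)}{\sum_{y'}w(x,y')\nu(y')}.$$

**Assumption 1.** $P_h=P_{w_h,\nu_h}$, where $w_h$ belongs to a known finite class $\mathcal W$ of functions with values in $[e^{-\Lambda},1]$, $\Lambda\ge1$. The measures $\nu_h$ are arbitrary and unknown.

**Assumption 2.** The envelopes $\sigma_h(y)=\max_xP_h(y\mid x)$ satisfy $\sum_y\sigma_h(y)\le C$ for a known $C$.

Assumption 2 is *pushforward coverability* (Xie and Jiang, 2021; Amortila et al., 2024). It holds with $C=d$ for kernels of rank $d$, and with $C=e^{\Lambda}$ for every kernel in Assumption 1.

Our bounds depend on $\Lambda$ only through $\log\Lambda$. Models with zeros can thus be handled by adding a tiny constant to $w$, which mixes each row with $\nu$ and raises $C$ by at most one. Throughout, $D=C+\log|\mathcal W|$, and $\tilde O$ hides fixed powers of $\log(KH\Lambda)$.

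### 2.1 Limitations of Score-Based Exploration

**(L1) Planning still needs the normalizer.** A Stein discrepancy tests a model against data. A Bellman backup needs an expectation under the model, which the discrepancy does not provide.

**(L2) Local comparisons are not enough.** The discrete Stein score compares $P(y\mid x)$ with its value at a neighbor of $y$. This ratio involves $\nu$, so it is unavailable under Assumption 1. Even when available, scores can miss the relative weights of separated regions (Wenliang and Kanagawa, 2020).

## 3 Proposed Approach and Algorithm

In Sections 3.1 and 3.2 we fix one kernel $P$, with envelope $\sigma$. A *dictionary* consists of $n\ge2$ independent pairs with $x_i\sim\rho$ and $y_i\sim P(\cdot\mid x_i)$, for an arbitrary $\rho$. For a failure probability $\delta\le1/2$, the symbol $\lesssim$ hides constants and fixed powers of $\log(n\Lambda/\delta)$.

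### 3.1 Balancing a Dictionary

Given the unordered next states, the probability of a pairing $\iota$ is proportional to $\prod_iw(x_i,y_{\iota(i)})$. We use a tractable relaxation of this likelihood. For $w\in\mathcal W$ and $b\in[e^{-\Lambda},1]^n$, set
$$B_{ij}(w,b)=\frac{w(x_i,y_j)b_j}{\sum_lw(x_i,y_l)b_l},\qquad \mathcal L(w,b)=\sum_i\log B_{ii}(w,b).$$
This is a contrastive objective with one free weight per stored state. The *fitting oracle* returns $(\hat w,\hat b)$ maximizing $\mathcal L$ to within $1$. Write $\hat B=B(\hat w,\hat b)$, $\hat\sigma_j=\max_i\hat B_{ij}$ and $\hat M=\sum_j\hat\sigma_j$.

An agent who knew $P$ would reweight the dictionary by
$$B^\star_{ij}=\frac{P(y_j\mid x_i)}{\sum_lP(y_j\mid x_l)}.$$
Let $\mathrm{Hel}(B,B')=\sum_{ij}(\sqrt{B_{ij}}-\sqrt{B'_{ij}})^2$.

**Proposition 3.1.** *With probability $1-\delta$, $\mathrm{Hel}(\hat B,B^\star)\lesssim D$ and $\hat M\lesssim D$.*

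The proof, in Appendix C, rests on a bound for permanents. Although we fit $n$ weights to $n$ observations, the total error over all rows is only polylogarithmic in $n$.

### 3.2 Expectations and Density Ratios

To extend the fit to new inputs, we thin the dictionary. For $\alpha\in[n^{-1/2},1]$, draw $m=\lceil c\hat M\alpha^{-2}\log(n/\delta)\rceil$ independent indices with probabilities $\hat\sigma_j/\hat M$, where $c$ is a large constant. For each drawn $j$, put mass $\hat b_j\hat M/(m\hat\sigma_j)$ at $y_j$, rounded to a power of $1+\alpha/16$. Call the resulting measure $\nu_\alpha$.

Fix $f(x,y)\in[0,1]$ and write $Pf(x)=\sum_yP(y\mid x)f(x,y)$. Let $F_\alpha=P_{\hat w,\nu_\alpha}f$. Starting from $[0,1]$, intersect successively with $[F_\alpha(x)-\alpha,F_\alpha(x)+\alpha]$ for $\alpha=1,\frac12,\frac14,\dots\ge n^{-1/2}$. Stop before the intersection would become empty, and let $\hat F(x)$ be its midpoint.

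**Proposition 3.2.** *For each fixed $f$, with probability $1-\delta$, $\mathbb E_{x\sim\rho}(\hat F(x)-Pf(x))^2\lesssim D/n$.*

Now suppose that each pair comes with a known rule $\varpi_i(a\mid y)$ for choosing the next action. The $(x_i,\varpi_i)$ are i.i.d., and $y_i\sim P(\cdot\mid x_i)$ given them. The next state-action pair then has law $\mu(y,a)=\mathbb E[P(y\mid x_i)\varpi_i(a\mid y)]$. We estimate $P(y\mid x)/\mu(y,a)$ by
$$\hat k(x,y,a)=\frac{\psi(x,y)}{\frac1n\sum_i\psi(x_i,y)\varpi_i(a\mid y)},\qquad \psi(x,y)=\frac{\hat w(x,y)}{\sum_{y'}\hat w(x,y')\nu_\alpha(y')}.$$
Division by zero gives $+\infty$. Write $u\approx_\alpha v$ if $e^{-\alpha}v\le u\le e^\alpha v$.

**Proposition 3.3.** *With probability $1-\delta$, we have $\hat k(x,y,a)=\tilde P(y\mid x)/\tilde\mu(y,a)$ on the support of $\nu$, for nonnegative functions satisfying*
$$\Pr_{x\sim\rho,\;y\sim P(\cdot\mid x)}\big[\tilde P\not\approx_{2\alpha}P\big]\lesssim\frac{CD}{\alpha^2n},\qquad \sum_{(y,a):\,\tilde\mu\not\approx_{4\alpha}\mu}(\mu+\tilde\mu)(y,a)\lesssim\frac{AD}{\alpha^3n}.$$

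These two propositions are proved in Appendices D and E.

### 3.3 The Exploration Incentive

The algorithm keeps a list $N$ of policies $\pi_i$ with weights $\lambda_i$. Put $N_h=\sum_i\lambda_i\mu_h^{\pi_i}$ and $|N|=\sum_i\lambda_i$. Let $z_h=(x_{h-1},s_h)$, where $x_0$ is a dummy symbol and $P_0(s_1\mid x_0)=1$. Define
$$g_h(z_h,a)=\min\Big\{1,\ \frac{P_{h-1}(s_h\mid x_{h-1})}{N_h(s_h,a)}\Big\}.$$
This is large when the list covers a transition poorly.

For the analysis, attach to each step an independent uniform variable that the policy does not see. An *alarm* rings at step $h$ if this variable is at most $g_h(z_h,a_h)$. Let $\tau_N$ be the first alarm, or $H+1$ if there is none. For a *prize* $\kappa\ge0$, define
$$p_N(\pi)=\Pr{}^\pi(\tau_N\le H),\qquad J_{N,\kappa}(\pi)=\mathbb E^\pi\sum_{h<\tau_N}r_h+\kappa\,p_N(\pi),\qquad \mathcal G_{N,\kappa}=\max_\pi J_{N,\kappa}(\pi)-J^*.$$
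All lists share the same uniform variables. Enlarging the list therefore delays the alarm and decreases these three quantities. Also,
$$J\le J_{N,\kappa}\le J+(\kappa+2H)p_N,\qquad J_{N,\kappa+1}=J_{N,\kappa}+p_N.\tag{1}$$

A *backward pass* starts from $V_{H+1}=0$ and, for $h=H,\dots,1$, sets
$$Q_h(z,a)=\hat g_h(z,a)\,\kappa+\big(1-\hat g_h(z,a)\big)\big(r_h(s,a)+\hat F_h(s,a)\big),$$
where $s$ is the current state in $z$. Here $\hat g_h=\min\{1,\hat k/|N|\}$ comes from Proposition 3.3 applied to $P_{h-1}$. The estimate $\hat F_h$ of $P_hV_{h+1}$ comes from Proposition 3.2 after rescaling. The quantities $\hat g_1=g_1$ and $\hat F_H=0$ need no data. We use two kinds of pass.

- *Planning* takes $V_h=\max_aQ_h$, with values in $[-2(H-h+1),\kappa]$.
- *Evaluating $\pi$* takes zero rewards, prize $1$ and $V_h=\sum_a\pi_h(a\mid z)Q_h$, with values in $[0,1]$. It estimates the alarm probability of $\pi$.

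Every estimate uses a fresh dictionary from $n=\lceil Z|N|/\epsilon\rceil$ episodes, with $Z$ and $\epsilon$ specified below. Each episode follows $\pi_i$ with probability $\lambda_i/|N|$. This is the algorithm's only interaction with the environment.

### 3.4 MOORING: Proposed Algorithm

Set
$$L=\lceil\log_2K\rceil+1,\quad R=2H+L,\quad T=16AH^2,\quad\theta=\frac1{128RT},\quad\alpha=\frac\theta{13R},\quad\delta=K^{-3}.$$
This $\alpha$ is the one used in Proposition 3.3. Let $Z$ be $HACD/\alpha^4$ times a sufficiently large polylogarithmic factor.

> **Algorithm 1 (MOORING).** Stop as soon as $K$ episodes have been played.
>
> Initialize the list with the uniform policy, with weight $1$.
>
> For **epochs** $e=1,\dots,L$, set $\epsilon=2^{1-e}R$, $\kappa=L-e$ and $\lambda=64RHAC/\epsilon$. Run the following **block** $4HR$ times.
>
> 1. **Plan** with prize $\kappa$. Let $\bar\pi$ be the greedy policy and $\Delta_h=V_h-Q_h$.
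> 2. **Evaluate** $\bar\pi$, and call the resulting state values $U_h$.
> 3. **Restrict.** Call $a$ *allowed* at $(h,z)$ if $\Delta_h(z,a)\le U_h(z)/(2H)$.
> 4. **Explore.** Run $\lceil\log_2(48R)\rceil$ **sweeps**. A sweep sets $Y=0$ and, for $t=1,\dots,T$:
>    - takes $\pi_t(a\mid z)\propto Y_h(z,a)$ on allowed actions, or uniform on them if $Y_h(z,\cdot)=0$;
>    - adds $\pi_t$ to the list with weight $\lambda$;
>    - evaluates $\pi_t$ with the enlarged list, obtaining $Q^t,V^t$;
>    - updates $Y\leftarrow(Y+Q^t-V^t)_+$ on allowed actions.

All functions are stored through their dictionaries and evaluated on demand. We call a policy allowed if it uses only allowed actions.

## 4 Regret Analysis

We first show that backward passes are accurate under every policy. We then analyze a block, and finally sum over epochs. Sums over $h\le\tau_N$ also stop at $H$. The Bellman error of a pass, for its own rewards and prize, is
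$$\xi_h=Q_h-g_h\kappa-(1-g_h)(r_h+P_hV_{h+1}).$$

**Lemma 4.1 (Accuracy).** *If the conclusions of Propositions 3.2 and 3.3 hold for the estimates in a pass, then every policy $\pi$ satisfies*
$$\mathbb E^\pi\sum_{h\le\tau_N}|\xi_h(z_h,a_h)|\le\theta\,\big(p_N(\pi)+\epsilon\big).$$

The next three lemmas concern a block that starts with list $N$ and ends with list $N'$. They assume that its passes satisfy Lemma 4.1 and that $\mathcal G_{N,\kappa+1}\le\epsilon$. Lemma 4.2 uses only the passes in steps 1 and 2.

**Lemma 4.2 (Cost).** *Every allowed policy has $p_N(\pi)\le3\epsilon$ and $J^*-J(\pi)\le6R\epsilon$.*

**Lemma 4.3 (Coverage).** *Every allowed policy has $p_{N'}(\pi)\le\epsilon/(8R)$.*

**Lemma 4.4 (Progress).** $\mathcal G_{N',\kappa}\le2HR\,(\mathcal G_{N,\kappa}-\mathcal G_{N',\kappa})+\epsilon/4$.

These are proved in Appendices F–I. They yield our main result, proved in Appendix J.

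**Theorem 4.5.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathrm{Reg}_K=\tilde O\Big(A^5H^{20}\,C\sqrt{(C+\log|\mathcal W|)\,K}\Big).$$
*It calls the fitting oracle $\tilde O(AH^5)$ times and otherwise uses $\mathrm{poly}(K,A,H)$ arithmetic operations and model evaluations. It evaluates $w(s,a,s')$ only at visited states $s,s'$.*

**Remark 1 (Proof Sketch):** Proposition 3.1 needs nonadaptive data, so each update consumes a fresh dictionary. Obtaining $\sqrt K$ regret then requires very few updates. Step 4 achieves this because its update rule has no learning rate. Its error is proportional to the current alarm probability, which a sweep roughly halves however small it is. Step 3 permits costly actions only where they are small compared with the remaining uncertainty. Lowering the prize by one in each epoch supplies the slack that bounds their total cost.

**Remark 2 (Polynomial Time):** The fit is a concave maximization whenever $\log w$ is linear in a parameter. In that case no oracle is needed.

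**Corollary 4.6.** *Suppose $P_h(y\mid x)\propto e^{\langle\vartheta_h,\phi(x,y)\rangle}\nu_h(y)$, with known features $\phi\in\mathbb R^p$, $\|\phi\|\le1$, $\|\vartheta_h\|\le\Lambda/2$, and unknown $\nu_h$. Under Assumption 2, regret $\tilde O(A^5H^{20}C\sqrt{(C+p)K})$ is achievable in time $\mathrm{poly}(K,A,H,p,\Lambda)$.*

**Necessity of Coverability.** Let $w:\mathcal U\times\mathcal Y\to(0,1]$ be any function on finite sets. Its *total sensitivity* (Langberg and Schulman, 2010) is
$$d(w)=\sup_\nu\sum_y\max_uP_{w,\nu}(y\mid u).$$
An MDP is *built from $w$* if $P_h(s'\mid x)\propto w(\varphi(x),\chi(s'))\nu_h(s')$ for known maps $\varphi,\chi$. Such an MDP satisfies Assumption 2 with $C=d(w)$, so Theorem 4.5 gives regret $\tilde O(A^5H^{20}\sqrt{d(w)^3K})$.

**Theorem 4.7.** *For every $w$ with $d(w)\ge48$ and every $K$, there is a family of MDPs built from $w$ on which every algorithm has worst-case regret $\Omega(\min\{K,\sqrt{d(w)K}\})$. Its members have $H=3$ and $A=2$, and differ only in their base measures. For any $q$, the family can be chosen so that the bound holds even if the algorithm may evaluate the base measures at $q$ points of its choice.*

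The proof is in Appendix K. In these MDPs every occupancy is at most $8$ times that of the uniform policy. Ordinary coverability of occupancies therefore cannot replace Assumption 2.

## 5 Conclusions

Unnormalized models suffice for oracle-efficient RL with $\sqrt K$ regret, because the stored transitions can serve as both sampler and normalizer. The price is polynomial in pushforward coverability, and in the worst case it must be paid. The results are theoretical, and we report no experiments. The exponents of $A$ and $H$ are large and unoptimized, and the exact exponent of $d(w)$, between $1/2$ and $3/2$, remains open.

## References

- Agarwal, Henaff, Kakade, Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- Amortila, Foster, Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- Anari, Charikar, Shiragur, Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. COLT, 2021.
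- Brafman, Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Brégman. Some properties of nonnegative matrices and their permanents. Soviet Math. Dokl., 1973.
- Chakraborty, Bedi, Koppel, Wang, Huang, Manocha. STEERING: Stein information directed exploration for model-based reinforcement learning. ICML, 2023.
- Chowdhury, Gopalan, Maillard. Reinforcement learning in parametric MDPs with exponential families. AISTATS, 2021.
- Dai, Du. An energy-based perspective on machine learning. arXiv:2611.14383, 2026.
- Dupuy, Galichon. Personality traits and the marriage market. J. Polit. Econ., 2014.
- Foster, Han, Qian, Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- Goo, Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Han, Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
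- Hao, Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.
- Hu, Qian, Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- Langberg, Schulman. Universal ε-approximators for integrals. SODA, 2010.
- Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1991.
- Li, Li, Kabra, Srebro, Wang, Yang. Exponential family model-based reinforcement learning via score matching. NeurIPS, 2022.
- Littlestone, Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Misra, Henaff, Krishnamurthy, Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Qiu, Wang, Bai, Yang, Wang. Contrastive UCB. ICML, 2022.
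- Rigollet, Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
- Rohatgi, Foster. Necessary and sufficient oracles. arXiv:2502.08632, 2025.
- Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.
- Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.
- Tammelin. Solving large imperfect information games using CFR+. Preprint, 2014.
- Vardi. Empirical distributions in selection bias models. Ann. Statist., 1985.
- Veach, Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.
- Wenliang, Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.
- Xie, Jiang. Batch value-function approximation with only realizability. ICML, 2021.

# Appendix

## A Detailed Context of Related Works

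**Information-Directed Exploration.** Hao and Lattimore (2022) analyze information-directed sampling in MDPs, and Chakraborty et al. (2023) substitute a discrete Stein discrepancy for its information gain. For tabular problems, Goo and Hong (2026) show that posterior sampling is already minimax optimal. We take from Chakraborty et al. the goal of exploring without normalizers and the use of a thinned dictionary. We use none of their theorems.

**Energy-Based and Contrastive Models.** Chowdhury et al. (2021) and Li et al. (2022) obtain $\sqrt K$ regret for exponential families. They assume a known base measure, curvature conditions and optimistic planning in the model. Contrastive methods have guarantees for block and low-rank MDPs (Misra et al., 2020; Qiu et al., 2022; Rohatgi and Foster, 2025). Dai and Du (2026) survey energy-based world models, including control through random features. Theorem 4.5 requires no parametric form or factorization.

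**Coverability and Offline Oracles.** The closest work is Amortila et al. (2024), whose pushforward objective uses the same kind of ratio as our $g_h$. Their model-based algorithm needs normalized models and plans in them. Their model-free algorithm needs a class containing the density ratios and a policy optimization subroutine. We construct the ratios and the backups from the unnormalized model.

The generic conversion of offline to online estimation under coverability leads to regret of order $K^{3/4}$ (Foster et al., 2024). Hu et al. (2026) study regret with few offline estimation and planning calls. Normalized models are the special case of Assumption 1 in which $\nu$ is counting measure. For them, Theorem 4.5 gives $\sqrt K$ regret from offline fits without a planner.

**Borrowed Tools.** The objective $\mathcal L$ is the likelihood of the biased sampling model (Vardi, 1985), also used in inverse optimal transport (Dupuy and Galichon, 2014). Rigollet and Stromme (2022) prove parametric rates for Sinkhorn scaling, with constants exponential in the range of the cost. Permanents have been related to Sinkhorn scaling by Anari et al. (2021), and to permutation mixtures by Han and Niles-Weed (2024). The matrix $B^\star$ is the balance heuristic of Veach and Guibas (1995), and planning on sampled states goes back to Rust (1997).

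Section 3.2 combines sensitivity sampling (Langberg and Schulman, 2010), sample compression (Littlestone and Warmuth, 1986) and the method of Lepskii (1991). Alarms are a soft form of R-max (Brafman and Tennenholtz, 2002). Sweeps run regret matching$^+$ (Tammelin, 2014) on a growing policy cover, in the spirit of Agarwal et al. (2020).

## B Preliminaries

We use four known facts.

**(F1)** A positive square matrix can be made doubly stochastic by scaling its rows and columns, and the resulting matrix is unique (Sinkhorn, 1964).

**(F2)** A 0/1 matrix with positive column sums $k_j$ has permanent at most $\prod_j(k_j!)^{1/k_j}$ (Brégman, 1973).

**(F3)** Let $S$ be a sum of independent $[0,1]$ variables, with mean $s$. The events $S>2s+t$ and $s>2S+2t$ each have probability at most $e^{-t}$. The event $(\sqrt S-\sqrt s)^2>t$ has probability at most $2e^{-t}$. These are Chernoff bounds.

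**(F4)** Let $S$ be a sum of independent centered Euclidean vectors of norm at most $b$, with total second moment at most $v$. Then $\Pr(\|S\|\ge t)\le2\exp(-t^2/(2v+2bt/3))$ (Pinelis, 1994).

**Lemma B.1.** *A positive $n\times n$ matrix $G$ with column maxima $\gamma_j$ satisfies*
$$\log\operatorname{per}G\le\sum_{ij}G_{ij}-2n+(2+\log n)\sum_j\gamma_j.$$

*Proof.* We have $k!\le e\sqrt k(k/e)^k$, and $e^t\le1+2t$ on $[0,1]$. Hence $(k!)^{1/k}\le(k+2+\log n)/e$ for $1\le k\le n$.

Replace each entry $G_{ij}/\gamma_j$ by an independent Bernoulli variable with that mean. This preserves the permanent in expectation, and the column sums are independent. A zero column makes the permanent vanish. So (F2) gives
$$\operatorname{per}G\le e^{-n}\prod_j\Big(\sum_iG_{ij}+(2+\log n)\gamma_j\Big).$$
Now use $\log t\le t-1$. ∎

Each of the next three proofs intersects $O(\log n)$ events of probability $1-\delta$. Rescaling $\delta$ is absorbed by $\lesssim$.

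## C Proof of Proposition 3.1

Condition on $x_1,\dots,x_n$. Let $B^w$ be the doubly stochastic scaling of $(w(x_i,y_j))$. Its column factors are within a factor $e^\Lambda$ of one another, so $B^w=B(w,b)$ for an admissible $b$.

For any positive $b$, the ratio $B^w_{ij}/B_{ij}(w,b)$ is a row factor times a column factor. Double stochasticity then gives
$$\sum_{ij}B^w_{ij}\log\frac{B^w_{ij}}{B_{ij}(w,b)}=\sum_i\log\frac{B^w_{ii}}{B_{ii}(w,b)}.$$
The left side is a sum of KL divergences, so it is at least $\mathrm{Hel}(B^w,B(w,b))$. Thus $B^w$ maximizes $\mathcal L(w,\cdot)$ over all positive $b$, and $B:=B^{\hat w}$ satisfies $\mathrm{Hel}(B,\hat B)\le1$.

The columns of $B^\star$ sum to one, so its row sums have product at most one. Normalizing its rows gives a matrix $B(w,b)$ with the true $w$. Therefore
$$\prod_iB_{ii}\ge e^{-1}\prod_iB^\star_{ii}.\tag{2}$$

Let $G^w_{ij}=\sqrt{B^w_{ij}B^\star_{ij}}$. Permuting the $y_j$ permutes the columns of $G^w$. If the $y_j$ were i.i.d. from $\frac1n\sum_iP(\cdot\mid x_i)$, symmetry would give $\mathbb E[\prod_iG^w_{ii}/\operatorname{per}G^w]=1/n!$. The true law has density $n^n\prod_iB^\star_{ii}$ with respect to that law. So, under the true law,
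$$\mathbb E\Big[\frac{n!}{n^n\operatorname{per}G^w}\prod_i\sqrt{B^w_{ii}/B^\star_{ii}}\Big]=1.$$
Apply Markov's inequality and a union bound over $\mathcal W$, then use (2) and $n!\ge(n/e)^n$. With probability $1-\delta$,
$$\log\operatorname{per}G^{\hat w}\ge-n-\tfrac12-\log(|\mathcal W|/\delta).\tag{3}$$

Put $\eta=\mathrm{Hel}(B,B^\star)$, so that $\sum_{ij}G^{\hat w}_{ij}=n-\eta/2$. Let $M=\sum_j\max_iB^\star_{ij}$. This is a sum of independent $[0,1]$ variables with mean $\sum_y\max_iP(y\mid x_i)\le C$, so $M\lesssim C$ by (F3).

Since $u\le2v+2(\sqrt u-\sqrt v)^2$, we have $\sum_j\max_iB_{ij}\le2M+2\eta$. By Cauchy–Schwarz, the column maxima of $G^{\hat w}$ sum to at most $\sqrt{2M(M+\eta)}$. Lemma B.1 and (3) now give
$$\eta/2\le(2+\log n)\sqrt{2M(M+\eta)}+\tfrac12+\log(|\mathcal W|/\delta).$$
Hence $\eta\lesssim D$. Finally, $\mathrm{Hel}(\hat B,B^\star)\le2\eta+2$ and $\hat M\le2M+2\,\mathrm{Hel}(\hat B,B^\star)$. ∎

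## D Proof of Proposition 3.2

**Thinning.** Let $\hat Z_i=\sum_j\hat w(x_i,y_j)\hat b_j$, and let $\phi$ be either $1$ or $f(x_i,\cdot)$. Before rounding, $\hat Z_i^{-1}\sum_y\hat w(x_i,y)\nu_\alpha(y)\phi(y)$ is an average of $m$ independent variables in $[0,\hat M]$. Their mean is $\sum_j\hat B_{ij}\phi(y_j)\le1$. By (F4), with probability $1-\delta$ all these averages are within $\alpha/8$ of their means. Rounding adds at most $\alpha/8$, so
$$\Big|\hat Z_i^{-1}\sum_y\hat w(x_i,y)\nu_\alpha(y)\phi(y)-\sum_j\hat B_{ij}\phi(y_j)\Big|\le\alpha/4.\tag{4}$$
Using both choices of $\phi$ gives $|F_\alpha(x_i)-\sum_j\hat B_{ij}f(x_i,y_j)|\le\alpha/2$.

**Compression.** The pair $(\hat w,\nu_\alpha)$ is described by a *code*: a member of $\mathcal W$, $m$ indices and $m$ rounded masses. Before rounding, the masses lie in $[e^{-\Lambda}/m,\ n^2e^{2\Lambda}]$. On the event of Proposition 3.1, $m\lesssim D/\alpha^2$, and the code lies in a fixed set of log-cardinality $\lesssim D/\alpha^2$.

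Consider a $[0,1]$ loss function determined by a code and the pairs it names. Given those pairs, the others are independent. By (F3) and a union bound, with probability $1-\delta$ every code satisfies
$$\text{expected loss on $n$ fresh pairs}\ \lesssim\ \text{loss on the dictionary}+D/\alpha^2.\tag{5}$$
The named pairs contribute at most $m$. The same statement holds conditionally on all the $x_i$, with only the $y_i$ redrawn. In that version the loss may also depend on the $x_i$.

**Error on the dictionary.** Let $e_i=|\sum_j\hat B_{ij}f(x_i,y_j)-Pf(x_i)|\le1$, and define $e_i^\star$ in the same way with $B^\star$.

Given the $x_i$, the vectors $(B^\star_{ij}f(x_i,y_j))_i$ are independent over $j$. Their squared norms are at most $\max_iB^\star_{ij}\le1$, with total expectation at most $C$. Their sum has mean $(Pf(x_i))_i$. So (F4) gives $\sum_i(e_i^\star)^2\lesssim C$.

Let $\eta_i$ be the contribution of row $i$ to $\mathrm{Hel}(\hat B,B^\star)$. Cauchy–Schwarz gives $\sum_j|\hat B_{ij}-B^\star_{ij}|\le2\sqrt{\eta_i}+\eta_i$. As $e_i\le1$, it follows that $e_i\le3\sqrt{\eta_i}+e_i^\star$. Thus $\sum_ie_i^2\lesssim D$.

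**Error at a new input.** Say that scale $\alpha$ *fails* at $x$ if $|F_\alpha(x)-Pf(x)|>\alpha$. Failure at $x_i$ requires $e_i>\alpha/2$, which holds for $\lesssim D/\alpha^2$ indices. By (5), $\rho(\alpha\text{ fails})\lesssim D/(\alpha^2n)$.

Scale $1$ never fails. If $\alpha$ is the largest failing scale at $x$, then both $Pf(x)$ and $\hat F(x)$ lie in the interval for scale $2\alpha$, so the error is at most $4\alpha$. If no scale fails, the error is at most $4/\sqrt n$. Therefore
$$\mathbb E_\rho(\hat F-Pf)^2\le\frac{16}n+\sum_\alpha16\alpha^2\rho(\alpha\text{ fails})\lesssim\frac Dn.\qquad∎$$

## E Proof of Proposition 3.3

Restrict $y$ to the support of $\nu$. Define $\mathrm{mis}_\alpha(u,v)=(u+v)\mathbf 1\{u\not\approx_\alpha v\}$. For $\alpha\le1$,
$$\mathrm{mis}_\alpha(u,v)\le32\alpha^{-2}(\sqrt u-\sqrt v)^2.\tag{6}$$

**Stored pairs.** By (4) with $\phi=1$, we have $\psi(x_i,y_j)\hat b_j\approx_\alpha\hat B_{ij}$. Proposition 3.1 and (6) give
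$$\sum_{ij}\mathrm{mis}_{2\alpha}\big(\psi(x_i,y_j)\hat b_j,\,B^\star_{ij}\big)\lesssim D/\alpha^2.$$

**New next states.** Let $S(y)=\sum_iP(y\mid x_i)$ and
$$\Gamma(y)=\inf_{b>0}\sum_i\mathrm{mis}_{2\alpha}\big(b\,\psi(x_i,y),\ P(y\mid x_i)/S(y)\big).$$
Letting $b\to0$ shows that $\Gamma\le1$. We have just shown that $\sum_j\Gamma(y_j)\lesssim D/\alpha^2$. The conditional version of (5) gives $\sum_yS(y)\Gamma(y)\lesssim D/\alpha^2$.

Choose $b(y)$ attaining the infimum to within $1/n$, and set
$$\tilde P(y\mid x)=\psi(x,y)b(y)S(y),\qquad\tilde\mu(y,a)=\frac1n\sum_i\tilde P(y\mid x_i)\varpi_i(a\mid y).$$
Then $\hat k=\tilde P/\tilde\mu$, and
$$\sum_{i,y}\mathrm{mis}_{2\alpha}\big(\tilde P(y\mid x_i),P(y\mid x_i)\big)\lesssim D/\alpha^2.\tag{7}$$

**New inputs.** Fix a code and condition on the pairs it names. Define
$$\ell_{y,b}(x)=\frac{P(y\mid x)}{\sigma(y)}\mathbf 1\{b\,\psi(x,y)\not\approx_{2\alpha}P(y\mid x)\},\qquad\Xi_y=\sup_{b>0}\sum_{i\text{ unnamed}}\big(\mathbb E_\rho\ell_{y,b}-2\ell_{y,b}(x_i)\big).$$
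We claim that $\mathbb Ee^{\Xi_y/3}\le8n+1$. By Jensen's inequality, we may replace $\mathbb E_\rho\ell_{y,b}$ by $\ell_{y,b}(x_i')$ for independent copies $x_i'$. On these at most $2n$ points, varying $b$ produces at most $8n+1$ loss vectors. Swap each pair $(x_i,x_i')$ at random. For a fixed vector, a pair with losses $u,v\in[0,1]$ contributes the factor
$$e^{-(u+v)/6}\cosh\tfrac{u-v}2\le e^{-(u+v)/6+(u-v)^2/8}\le1.$$
Summing over the vectors proves the claim.

By convexity, the same exponential bound holds for the $\sigma$-weighted average of the $\Xi_y$. A union bound over codes gives $\sum_y\sigma(y)\Xi_y\lesssim CD/\alpha^2$. Taking $b=b(y)S(y)$ and using (7) proves the first assertion. The named pairs again contribute at most $m$.

**The denominator.** Let $\mu_n(y,a)=\frac1n\sum_iP(y\mid x_i)\varpi_i(a\mid y)$. Separate the terms that mismatch in (7). This writes $\tilde\mu=u+u'$ and $\mu_n=v+v'$, with $u\approx_{2\alpha}v$ and $\sum(u'+v')\lesssim D/(\alpha^2n)$. Wherever $\tilde\mu\not\approx_{3\alpha}\mu_n$, we have $u'+v'\ge(1-e^{-\alpha})\max\{\tilde\mu,\mu_n\}$. So
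$$\sum_{y,a}\mathrm{mis}_{3\alpha}(\tilde\mu,\mu_n)\lesssim D/(\alpha^3n).$$

By (F3), $X_{y,a}=n(\sqrt{\mu_n}-\sqrt\mu)^2/\sigma(y)$ satisfies $\mathbb Ee^{X_{y,a}/2}\le3$. Averaging with weights $\sigma(y)$ as before gives $\sum_{y,a}(\sqrt{\mu_n}-\sqrt\mu)^2\lesssim AC/n$. By (6), $\sum\mathrm{mis}_\alpha(\mu_n,\mu)\lesssim AC/(\alpha^2n)$.

Finally, $\mathrm{mis}_{4\alpha}(\tilde\mu,\mu)\le e^3[\mathrm{mis}_{3\alpha}(\tilde\mu,\mu_n)+\mathrm{mis}_\alpha(\mu_n,\mu)]$. This proves the second assertion. ∎

## F Proof of Lemma 4.1

Dictionaries at step $h$ have input law $N_h/|N|$, and each is independent of the function it is used to integrate. Let $e_h$ be the absolute error of $\hat F_h$ on the $[0,1]$ scale. Then
$$|\xi_h|\le R\big(|\hat g_h-g_h|+(1-g_h)e_h\big).$$
Write $\bar{\mathbb E}_h[\,\cdot\,]=\mathbb E^\pi[\,\cdot\,\mathbf 1\{h\le\tau_N\}]$ and $p_h=\bar{\mathbb E}_hg_h$, so that $\sum_hp_h=p_N(\pi)$. Since $s_h\sim P_{h-1}(\cdot\mid x_{h-1})$ given the past, every $\phi\ge0$ satisfies
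$$\bar{\mathbb E}_h\frac{\phi(s_h,a_h)}{P_{h-1}(s_h\mid x_{h-1})}\le\sum_{s,a}\phi(s,a).\tag{8}$$

On $\{g_h<1\}$ we have $1/g_h=N_h/P_{h-1}$. Cauchy–Schwarz, (8) and Proposition 3.2 give
$$\bar{\mathbb E}_h(1-g_h)e_h\le\Big(p_h\sum_xN_h(x)e_h(x)^2\Big)^{1/2}\le\sqrt{p_h\,\alpha^2\epsilon/H}\le\alpha(p_h+\epsilon/H),$$
where the second inequality uses the choice of $Z$.

For $|\hat g_h-g_h|$ with $h\ge2$, let $\tilde N=|N|\tilde\mu$ and consider three cases.

1. *$\tilde P\not\approx_{2\alpha}P_{h-1}$ at $z_h$.* Let $\beta(x)$ be the probability of this given $x_{h-1}=x$. We have $1-g_{h-1}\le N_{h-1}/P_{h-2}$. By (8) at step $h-1$, this case has mass at most $\sum_xN_{h-1}(x)\beta(x)\lesssim|N|CD/(\alpha^2n)$.
2. *Case 1 does not occur, and $\tilde N\not\approx_{4\alpha}N_h$ at $x_h$.* If $\hat g_h\ne g_h$, then one of them is below $1$, so $P_{h-1}\le e^{2\alpha}(N_h+\tilde N)$. By (8), this has mass $\lesssim|N|AD/(\alpha^3n)$.
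3. *Neither occurs.* Then $\hat g_h\approx_{6\alpha}g_h$, so $|\hat g_h-g_h|\le12\alpha g_h$.

By the choice of $Z$, the first two cases contribute at most $\alpha\epsilon/H$. Summing over $h$ gives at most $R(13\alpha\,p_N(\pi)+2\alpha\epsilon)\le\theta(p_N(\pi)+\epsilon)$. ∎

We also record the identity obtained by telescoping the definition of $\xi_h$. For every policy $\pi$,
$$V_1(z_1)-J_{N,\kappa}(\pi)=\mathbb E^\pi\sum_{h\le\tau_N}\big(V_h(z_h)-Q_h(z_h,a_h)+\xi_h(z_h,a_h)\big).\tag{9}$$
For an evaluation pass, $J_{N,\kappa}$ is replaced by $p_N$. The identity also holds conditionally from any step reached without an earlier alarm, with the remaining payoff in place of $J_{N,\kappa}$.

## G Proof of Lemma 4.2

Write $p=p_N$, $\tau=\tau_N$ and $G(\pi)=\mathbb E^\pi\sum_{h\le\tau}\Delta_h$. By (1) and the hypothesis on $\mathcal G_{N,\kappa+1}$, every policy satisfies
$$J_{N,\kappa}(\pi)+p(\pi)\le J^*+\epsilon.\tag{10}$$
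By (9) and Lemma 4.1, the planning pass satisfies
$$|V_1(z_1)-J_{N,\kappa}(\pi)-G(\pi)|\le\theta(p(\pi)+\epsilon).\tag{11}$$
An optimal policy of the true MDP has $J_{N,\kappa}\ge J^*$, and hence $p\le\epsilon$. So $V_1(z_1)\ge J^*-2\theta\epsilon$. It follows that every policy satisfies
$$J_{N,\kappa}(\pi)\ge J^*-G(\pi)-\theta p(\pi)-3\theta\epsilon.\tag{12}$$

Let $u$ be the maximum of $p$ over allowed policies. If $\pi$ is allowed, so is the policy that switches from $\pi$ to $\bar\pi$ at step $h$. Applying (9) from step $h$ to the evaluation of $\bar\pi$ gives
$$\mathbb E^\pi[U_h(z_h)\mathbf 1\{h\le\tau\}]\le u+\theta(u+\epsilon).$$
By the definition of allowed actions, $G(\pi)\le\frac12(u+\theta(u+\epsilon))$. Combining this with (10) and (12),
$$u\le\tfrac12u+\tfrac32\theta u+(1+\tfrac72\theta)\epsilon.$$
Hence $u\le3\epsilon$ and $G(\pi)\le2\epsilon$. Now (12) and (1) give $J(\pi)\ge J^*-3\epsilon-3R\epsilon\ge J^*-6R\epsilon$. ∎

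## H Proof of Lemma 4.3

Consider one sweep. Let $\tau_t$ and $p_t$ refer to the list after round $t$, so that $\tau_0\le\dots\le\tau_T$. Let $u\le3\epsilon$ be the maximum of $p_0$ over allowed policies. For allowed policies, the error in Lemma 4.1 is at most $4\theta\epsilon$ in every round.

In round $t$ the list contains $\pi_t$ with weight $\lambda$. Thus $g_h\le\sigma_{h-1}(s)/(\lambda\mu_h^{\pi_t}(s,a))$, where $\sigma_0=P_0$. Taking expectations gives $p_t(\pi_t)\le HAC/\lambda=\epsilon/(64R)$.

Apply (9) to $\pi_t$ and to an allowed $\pi$, and subtract:
$$p_T(\pi)\le p_t(\pi)\le\frac\epsilon{64R}+8\theta\epsilon+\mathbb E^\pi\sum_h\mathbf 1\{h\le\tau_t\}\,(Q^t_h-V^t_h)(z_h,a_h).\tag{13}$$

The rounds with $h\le\tau_t$ form a suffix of $\{1,\dots,T\}$. By the update rule, every suffix sum of $(Q_h^t-V_h^t)(z,a)$ is at most the final value of $Y_h(z,a)$.

Before each update, $Y_h(z,\cdot)$ is orthogonal to $(Q_h^t-V_h^t)(z,\cdot)$, since $\pi_t\propto Y$. So its squared norm increases by at most the squared norm of that vector. At the end of the sweep,
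$$Y_h(z,a)\le\sqrt{AT}\,Q_h^{\max}(z),\qquad Q_h^{\max}(z):=\max_{t,\ a'\text{ allowed}}Q_h^t(z,a').$$

We next bound $\mathbb E^\pi Q_h^{\max}(z_h)$. The event $\{\tau_0<h\}$ contributes at most $u$. For its complement, let $(t^*,a^*)$ attain the maximum at $z_h$. Consider the allowed policy that follows $\pi$ before step $h$, plays $a^*$, and then follows $\pi_{t^*}$.

By (9), $Q_h^{\max}(z_h)$ equals this policy's conditional probability of a round-$t^*$ alarm, plus its expected round-$t^*$ Bellman errors. Such an alarm implies $\tau_0\le H$, so the first part contributes at most $u$. The errors contribute at most $4\theta\epsilon$ for each of the $T$ values of $t^*$. Therefore
$$\mathbb E^\pi Q_h^{\max}(z_h)\le2u+4T\theta\epsilon.$$

Average (13) over $t$ and use $H\sqrt{A/T}=1/4$:
$$p_T(\pi)\le\frac u2+\frac\epsilon{64R}+(8+T)\theta\epsilon\le\frac u2+\frac\epsilon{32R}.$$
After $\lceil\log_2(48R)\rceil$ sweeps, the maximum is at most $3\epsilon/(48R)+\epsilon/(16R)=\epsilon/(8R)$. ∎

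## I Proof of Lemma 4.4

Write $\mathcal G=\mathcal G_{N,\kappa}$, $\mathcal G'=\mathcal G_{N',\kappa}$, $\tau=\tau_N$ and $\tau'=\tau_{N'}$. By dynamic programming, $J_{N',\kappa}$ has a maximizer $\pi$ whose action is a deterministic function of $(h,z_h)$. Since $J_{N,\kappa}(\pi)\ge J_{N',\kappa}(\pi)\ge J^*$, (10) gives $p_N(\pi)\le\epsilon$. Put $G=G(\pi)$ and $X=\Pr^\pi(\tau<\tau')$.

**First bound.** Rewards are at most $-1$, so delaying the alarm loses at least $1$. Hence $J_{N',\kappa}(\pi)\le J_{N,\kappa}(\pi)-X$. Applying (11) to $\pi$ and then to $\bar\pi$ gives
$$J_{N,\kappa}(\pi)\le V_1(z_1)-G+2\theta\epsilon\le J^*+\mathcal G-G+6\theta\epsilon.$$
Therefore
$$G+X\le\mathcal G-\mathcal G'+6\theta\epsilon.\tag{14}$$

**Second bound.** Let $\zeta$ be the first step at which $\pi$ would take a disallowed action, or $H+1$ if there is none. Let $\pi'$ follow $\pi$ before $\zeta$ and $\bar\pi$ from $\zeta$ on. Then $\pi'$ is allowed.

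Couple the two policies until $\zeta$. We compare the payoff of $\pi$ under $(N',\kappa)$ with the true return of $\pi'$. The difference never exceeds $R$.

- The event $\{\tau'<\zeta\}$ has probability at most $p_{N'}(\pi')\le\epsilon/(8R)$, by Lemma 4.3.
- The event $\{\tau<\zeta\le\tau'\}$ has probability at most $X$.
- On $\{\zeta=\tau=H+1\}$, the difference is zero.

The remaining event is $E=\{\zeta\le\min(\tau,H)\}$. On $E$, the remaining payoff of $\pi$ under $N'$ is at most that under $N$. Apply (9) from step $\zeta$ to both policies, using $\Delta\ge0$ for $\pi$ and $\Delta=0$ for $\pi'$. In expectation over $E$, the remaining payoff of $\pi$ under $N$ exceeds that of $\pi'$ by at most $6\theta\epsilon$.

The latter exceeds the remaining true return of $\pi'$ by at most $R\Pr^{\pi'}(E,\ \tau\le H)$. Apply (9) to the evaluation of $\bar\pi$, and recall that the action of $\pi$ at $\zeta$ is disallowed:
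$$\Pr{}^{\pi'}(E,\ \tau\le H)\le\mathbb E[U_\zeta(z_\zeta)\mathbf 1_E]+4\theta\epsilon\le2HG+4\theta\epsilon.$$
Adding the cases and using $J(\pi')\le J^*$,
$$\mathcal G'\le\epsilon/8+2HR(G+X)+10R\theta\epsilon.$$
Substitute (14) and note that $22HR\theta\le1/8$. ∎

## J Proofs of Theorem 4.5 and Corollary 4.6

At most $K$ dictionaries are completed, and each estimate fails with probability at most $K^{-3}$. Failures thus contribute at most $H$ to the regret. We bound the regret incurred before the first failure.

**Invariant.** We claim that $\mathcal G_{N,\kappa+1}\le\epsilon$ throughout each epoch. Initially $\mathcal G_{N,L}\le L+2H=R=\epsilon$, and the bound persists as the list grows. By Lemma 4.4, a block that ends with $\mathcal G_{N',\kappa}>\epsilon/2$ has decreased this quantity by more than $\epsilon/(8HR)$. It starts the epoch at most $\epsilon$, so after $4HR$ blocks it is at most $\epsilon/2$. This is the claim for the next epoch.

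Dictionaries in epoch $L$ have $n\ge R/\epsilon\ge K$, so the schedule lasts for all $K$ episodes.

**Regret.** The algorithm lists $\tilde O(AH^4)$ policies and draws $\tilde O(AH^5)$ dictionaries. By Lemma 4.2, each added policy satisfies
$$\lambda_i\big(J^*-J(\pi_i)\big)\le384R^2HAC,$$
and so does the initial policy. A dictionary therefore costs expected regret
$$\frac n{|N|}\sum_i\lambda_i\big(J^*-J(\pi_i)\big)=\tilde O(A^2H^7CZ/\epsilon).$$
The total is $\tilde O(A^3H^{12}CZ/\epsilon)$, where $\epsilon$ belongs to the last epoch started.

If this is not the first epoch, the preceding one completed a dictionary of size at least $64ZRHAC/(2\epsilon)^2$. That size is at most $K$, which bounds $1/\epsilon$ and gives
$$\mathrm{Reg}_K=\tilde O\big(A^{5/2}H^{11}\sqrt{CZK}\big).$$
If it is the first epoch, then $K=\tilde O(A^3H^9CZ)$, and the trivial bound $HK$ is within the same estimate. Since $1/\alpha=\tilde O(AH^4)$, we have $Z=\tilde O(A^5H^{17}CD)$. This proves the regret bound.

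**Computation.** Each dictionary needs one oracle call. Every function is evaluated only at arguments made of at most two visited states and two actions. Each such value is a polynomial-size computation in model evaluations and values of previously constructed functions. Caching these values gives polynomial total cost. ∎

**Proof of Corollary 4.6.** Take $w_\vartheta=e^{\langle\vartheta,\phi\rangle-\Lambda/2}$. Then $\mathcal L$ is concave and Lipschitz in $(\vartheta,\log b)$, which ranges over a ball times a box. It can be maximized to within $1/2$ in polynomial time.

Round $\vartheta$ to a fixed grid in the ball, moving it by at most $1/(4K)$. Since $n\le K$, this changes $\mathcal L$ by at most $1/2$. We have thus implemented the oracle for the class consisting of the grid and the true parameters. That class has log-cardinality $\tilde O(p)$. ∎

## K Proof of Theorem 4.7

**Distinguishable inputs.** Let $d=d(w)$. Choose $\nu$ with $\sum_y\max_uP_{w,\nu}(y\mid u)\ge d/2$. Partition $\mathcal Y$ into cells $\mathcal Y_u$ according to the maximizing $u$, and put $\beta_u=P_{w,\nu}(\mathcal Y_u\mid u)$. Then $\sum_u\beta_u\ge d/2$.

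Keep each cell independently with probability $\beta_u/6$. Multiply $\nu$ by $6/\beta_u$ on kept cells, and set it to zero elsewhere. Suppose $u$ is kept, and measure weights relative to its original normalizer. Its own cell has weight $6$. The other cells have total expected weight at most $1$, and so have weight at most $2$ with probability at least $1/2$.

Some outcome $\nu'$ therefore has at least $d/24$ inputs with $P_{w,\nu'}(\mathcal Y_u\mid u)\ge3/4$. Label $2m$ of them $u_{i,a}$, where $i\le m$, $a\in\{\pm1\}$ and $m\ge d/96$.

**The family.** Fix $v\in\{\pm1\}^m$ and $\epsilon=\min\{1/4,\sqrt{m/(32K)}\}$.

- The first transition leads to a uniform context $i$. It has the required form if $\chi$ is constant on contexts.
- In context $i$, action $a$ produces $y\sim P_{w,\nu'}(\cdot\mid u_{i,a})$ and a bit. The bit has mean $\frac12+\epsilon v_ja'$ if $y\in\mathcal Y_{u_{j,a'}}$, and mean $\frac12$ if $y$ lies in no labeled cell.
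- The final reward is the bit, up to the fixed shift. All other rewards are constant.

The law of the bit given $y$ is part of the base measure, so $v$ enters only there. Action $v_i$ has mean at least $\frac12+\frac\epsilon2$ in context $i$, and the other action has mean at most $\frac12-\frac\epsilon2$.

**Testing bound.** Let $\mathbb P_v$ be the law of the interaction, and let $v^i$ be $v$ with coordinate $i$ flipped. Given $y$, an episode's bit depends on at most one coordinate of $v$. The chain rule therefore gives
$$\sum_i\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le16\epsilon^2K.$$
By Pinsker's inequality, the total variation distance averaged over $i$ is at most $\sqrt{8\epsilon^2K/m}\le1/2$. For uniform $v$, each episode thus uses the wrong action with probability at least $1/4$. The regret is at least $\epsilon K/4=\Omega(\min\{K,\sqrt{dK}\})$.

**Evaluation access.** Normalize the base measure $\nu_v$ on outcomes $o=(y,\text{bit})$. Give each outcome a tag in $\{1,\dots,t^2\}$, which $\chi$ ignores. Replace $\nu_v$ by the indicator of a random set containing $\lceil t\nu_v(o)\rceil$ uniformly chosen tags for each $o$.

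As $t\to\infty$, the law of the untagged outcome converges to the original one. With probability tending to one, no tagged state occurs twice, and none of the $q$ queries hits an unvisited point of the support. Both limits are uniform over algorithms.

The interaction can therefore be simulated in the original MDP, up to vanishing total variation distance. The simulator attaches uniform tags and answers $1$ exactly on visited states. It does not use $v$, so the lower bound persists for large $t$. ∎
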